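# The Number of Training Contexts Needed for Zero-Shot Generalization in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies trained by reinforcement learning often fail when the parameters of the environment change, and training environments are costly to build. We study how many training contexts are needed to act near-optimally in every context of a smooth contextual Markov decision process (CMDP). For every compact convex context set in every Banach space, we show that the answer is governed by the number of points whose convex hull approximates the set. This number can be exponentially smaller than the covering number. The upper bound uses a context-mixed Bellman equation (CMBE), and the lower bound holds for adaptive randomized learners that observe all context derivatives. On the $\ell_1$ ball we determine the logarithm of the number of contexts up to a constant factor, jointly in dimension, accuracy and horizon.

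We also answer, in terms of training contexts, a question of Chapman, Karhadkar and Montúfar on context derivatives and domain randomization. Derivatives give only polynomial savings, with constants independent of the dimension. Uniform domain randomization needs exponentially many contexts on the unit ball of every norm, including those where polynomially many well-chosen contexts suffice.

## 1 Introduction

An agent trained in one environment is usually deployed in another, with different masses, frictions, goals or demands. When it cannot be retrained at deployment, it must generalize zero-shot from the contexts seen in training (Kirk et al., 2023). Each of these contexts may require its own simulator or hardware, so their number is a basic cost.

The standard remedy is domain randomization, which trains on randomly drawn contexts (Tobin et al., 2017). Chapman et al. (2025) propose to use derivatives of the transitions and rewards with respect to the context. Their context-enhanced Bellman equation (CEBE) linearizes the CMDP at one training context and has error quadratic in the distance from it. They suggest that this could help in high dimension, where domain randomization may need exponentially many contexts, and they leave the comparison open.

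Behind that comparison lies a more basic question: when can any method generalize from few contexts? An argument that places a training context near every test context cannot answer it, since covering the unit ball of any $d$-dimensional norm at scale $\delta$ takes at least $\delta^{-d}$ points. We show that in a smooth CMDP, test contexts need not be near any training context. They must be near the convex hull of the training contexts, and this is also sufficient once short averages of those contexts are added to the training set.

### 1.1 Our Contributions

Let $N_{\rm hull}(\delta)$ be the least number of contexts whose convex hull is within $\delta$ of every context. Our results are the following.

1. We bound the optimal number of training contexts from above and below in terms of $N_{\rm hull}$, for every norm and with no dependence on the dimension. At fixed accuracy, our method uses polynomially many contexts whenever some method does so at every accuracy. Both ends of the bound are attained.
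2. We show that derivatives, adaptivity and randomization together give only polynomial savings. For twice differentiable CMDPs and a fixed training set, derivatives can at best square the normalized regret.
3. We show that uniform domain randomization needs $e^{\Omega(d)}$ contexts on every symmetric convex body, even with derivatives and even when tested on its own training distribution. On the $\ell_1$ ball, $d^{O(1)}$ chosen contexts suffice at fixed accuracy.

Section 2 defines the model. Section 3 introduces the CMBE and states the characterization. Section 4 treats derivatives and domain randomization, Section 5 treats learning from episodes, and Section 6 concludes. The proofs are in Appendix A.

### 1.2 Related Works

Modi et al. (2018) assume Lipschitz dependence on contexts that arrive online, and obtain bounds that scale with covering and packing numbers. Malik et al. (2021) prove lower bounds for families of nearby MDPs. Chen et al. (2022) bound the sim-to-real gap of domain randomization, and Cho et al. (2026) study a complexity measure for task spaces. We take the smoothness model and the optimality criterion from Chapman et al. (2025). Mixing training tasks has been used empirically by Lee and Chung (2021).

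Our upper bound combines Maurey's empirical method (Pisier, 1981) with iterated Bernstein operators (Micchelli, 1973; Gonska and Zhou, 1994). Related expansions for functionals of empirical measures appear in Chassagneux et al. (2022). Approximation by convex hulls has been studied by Cutler and Breiman (1994) and Blum et al. (2019).

Our lower bounds hide a smooth function from the learner. Hinrichs et al. (2014) use functions that vanish on the convex hull of the sample points to prove Euclidean lower bounds for deterministic integration. Krieg (2026) compares randomized and deterministic algorithms that use function values on convex symmetric classes, which is close in spirit to our Lemma 13. The use of centroid bodies in Theorem 7 follows work on random polytopes (Chakraborti et al., 2021; Brazitikos et al., 2024).

## 2 Contextual Markov Decision Processes

A CMDP assigns to each context $c$ an MDP $(\mathcal S,\mathcal A,\mathcal T^c,R^c,\gamma)$. We take $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$. The initial state distribution is known and does not depend on $c$. A policy $\pi(\cdot\mid s,c)$ has return and regret

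$$J(\pi,c)=\mathbb E\sum_{t\ge0}\gamma^tR^c(s_t,a_t),\qquad \operatorname{Reg}(\pi,c)=\max_{\pi'}J(\pi',c)-J(\pi,c).$$

It is *$(\mathcal C,\epsilon)$-optimal* if its regret is at most $\epsilon$ at every $c\in\mathcal C$.

**Structural Assumptions.** Fix an integer $m\ge1$.

1. The context set $\mathcal C$ is a compact convex subset of the unit ball of a Banach space. The CMDP is defined on $\Omega=\{c:\operatorname{dist}(c,\mathcal C)<1\}$.
2. The sets $\mathcal S$ and $\mathcal A$ are finite and of arbitrary size.
3. For each $(s,a)$, the maps $c\mapsto R^c(s,a)\in\mathbb R$ and $c\mapsto\mathcal T^c(s,a)\in\ell_1(\mathcal S)$ are $2m$ times continuously differentiable, with $C^{2m}$ norm at most one. Here $\|g\|_{C^r}=\max_{0\le j\le r}\sup_\Omega\|D^jg\|$, where $\|D^jg\|$ is the multilinear operator norm.

We call such CMDPs *admissible*. The case $m=1$ is the smoothness in $c$ used by Chapman et al. (2025) for stochastic transitions. We need no regularity in states, actions or policies.

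**Learners.** A learner chooses $n$ training contexts in $\mathcal C$, possibly adaptively and at random. At each one it observes the germ of $c\mapsto(\mathcal T^c,R^c)$, which includes the whole MDP and all of its context derivatives. It then outputs a policy. The learner *achieves accuracy $\epsilon$* if, on every admissible CMDP, its output is $(\mathcal C,\epsilon)$-optimal with probability at least $2/3$. Let $n(\epsilon)$ be the least $n\ge1$ for which such a learner exists.

Throughout, $\kappa$ and $K$ denote small and large positive constants that depend only on $m$. For a given $\epsilon$ we set

$$\eta=\epsilon/H^2,\qquad \delta=\eta^{1/(2m)}.$$

## 3 Geometric Theory of CMDPs

### 3.1 Context-Mixed Bellman Equation (CMBE)

Fix base contexts $V=\{v_1,\dots,v_N\}\subset\mathcal C$ and an integer $k\ge1$. Let $\Delta_N$ be the probability simplex, and put $v(q)=\sum_iq_iv_i$. We train on the contexts $v(q)$ with $q\in\Delta_N$ and $kq\in\mathbb Z^N$. These are the averages of $k$ base contexts, and there are at most $\binom{N+k-1}{k}\le N^k$ of them.

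Given a test context $c$, choose $p\in\Delta_N$ with $v(p)$ nearest to $c$, and let $h=c-v(p)$. Set $q^{(0)}=p$, and let $q^{(j+1)}$ be the empirical distribution of $k$ independent draws from $q^{(j)}$. For a function $g$ of the context, define

$$w_q(c)=\sum_{j=1}^m(-1)^{j+1}\binom mj\Pr\big(q^{(j)}=q\big),\qquad g_{\rm CM}(c)=\sum_qw_q(c)\sum_{i=0}^{2m-1}\frac{D^ig(v(q))[h,\dots,h]}{i!}.\tag{1}$$

The *derivative-free* version keeps only the term $i=0$. Applying (1) to the transitions and rewards gives the context-mixed Bellman equation

$$Q_{\rm CM}(s,a,c)=R^c_{\rm CM}(s,a)+\gamma\,\mathbb E_{s'\sim P(\mathcal T^c_{\rm CM}(s,a))}\max_{a'}Q_{\rm CM}(s',a',c),$$

where $P$ returns a nearest probability vector in $\ell_1$. Let $\pi_{\rm CM}$ be the greedy policy.

For $m=N=1$, formula (1) is the linearization used in the CEBE. For $m=1$ and $c\in\operatorname{conv}V$, the CMBE describes an MDP that redraws a training context at every step.

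### 3.2 The Number of Training Contexts

Define the *hull number*

$$N_{\rm hull}(r)=\min\{|V|:\ V\subset\mathcal C,\ \operatorname{dist}(c,\operatorname{conv}V)\le r\text{ for all }c\in\mathcal C\}.$$

Our main result is the following.

**Theorem 1 (The hull number governs zero-shot generalization).** *For every context set $\mathcal C$ and every $0<\epsilon\le\kappa H$,*

$$\big(\kappa\,\delta^2\,N_{\rm hull}(K\delta)\big)^{1/3}\ \le\ n(\epsilon)\ \le\ N_{\rm hull}(\kappa\delta)^{K/\delta^2}.$$

*The CMBE attains the upper bound with a fixed training set. Its derivative-free version achieves accuracy $\epsilon$ with at most $N_{\rm hull}(\kappa\eta)^{K/\delta^2}$ contexts.*

*Proof sketch.* A point of $\operatorname{conv}V$ is the mean of an average of $k$ random base contexts. In a general norm, this average can be far from its mean. However, it is reached by $k$ mean-zero steps of length $O(1/k)$, so the expectation of a twice differentiable function changes by only $O(1/k)$. This gives the upper bound.

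For the lower bound, a smooth change of the dynamics can be hidden in any cap of $\mathcal C$. A successful learner must therefore visit each cap with constant probability. We factor the caps through a Hilbert space built from the learner's own query distribution, and extract one set of size $O(n^3/\delta^2)$ that meets all slightly larger caps. The convex hull of this set approximates $\mathcal C$. ∎

The full proof is in Appendix A.4. The following consequence is immediate.

**Corollary 2.** *Fix $m$ and $\gamma$, and let $(\mathcal C_d)_{d\ge1}$ be context sets. The following are equivalent.*

1. *For each $\epsilon>0$, some learner achieves accuracy $\epsilon$ with $d^{O(1)}$ contexts.*
2. *For each $\epsilon>0$, the derivative-free CMBE does so.*
3. *For each $r>0$, the hull number $N_{\rm hull}(r)$ of $\mathcal C_d$ is $d^{O(1)}$.*

*The same holds with $e^{o(d)}$ in place of $d^{O(1)}$.*

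For example, the $\ell_1$ ball has $N_{\rm hull}\le2d$. It models a shift of bounded total size spread over many parameters. The simplex has $N_{\rm hull}\le d$, and models a context that is itself a distribution. Both have covering numbers exponential in $d$.

In contrast, the $\ell_p$ ball with $2\le p\le\infty$ has $N_{\rm hull}(r)\ge e^{(1-r)^2d/2}$ for $r<1$. Indeed, let $\theta$ be $d^{1/p-1}$ times a random sign vector, so that it has dual norm one. Some base context must satisfy $\theta(v)\ge1-r$. By Hoeffding's inequality, each does so with probability at most $e^{-(1-r)^2d/2}$. Thus no learner avoids the curse of dimensionality on a box or a Euclidean ball.

The upper bound in Theorem 1 comes from a pointwise estimate.

**Theorem 3 (The CMBE is accurate near the convex hull).** *Let $r=\operatorname{dist}(c,\operatorname{conv}V)$. Then*

$$\operatorname{Reg}(\pi_{\rm CM},c)\le KH^2\big(k^{-m}+r^{2m}\big).$$

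*For the derivative-free version, replace $r^{2m}$ by $r$.*

The next result shows that the exponent $\delta^{-2}$ in Theorem 1 is necessary, including its dependence on the horizon.

**Theorem 4 (Sharp rate for the $\ell_1$ norm).** *Let $\mathcal C$ be the unit ball or the probability simplex of $\ell_1^d$. If $\epsilon\le\kappa H$ and $\delta\ge d^{-1/2}$, then*

$$\kappa\,\delta^{-2}\log(2d\delta^2)\ \le\ \log n(\epsilon)\ \le\ K\delta^{-2}\log(2d\delta^2).$$

*The upper bound uses no derivatives. For $m=1$, this reads $\log n(\epsilon)\asymp (H^2/\epsilon)\log(2d\epsilon/H^2)$.*

The Euclidean ball with $d\ge2$ lies at the other end of Theorem 1. Taylor expansion from a net gives $\log n(\epsilon)\lesssim d\log(1/\delta)$. On the other hand, the base contexts must meet every cap of height $r$, and such a cap lies within $\sqrt{2r}$ of its apex. Packing the sphere gives $\log N_{\rm hull}(r)\gtrsim d\log(1/r)$ for small $r$. Hence neither end of Theorem 1 can be improved in general, beyond a constant factor in the logarithm.

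For fixed training sets, the same geometry governs the average regret.

**Theorem 5 (Arbitrary test distributions).** *Let $\mu$ be a probability measure on $\mathcal C$, and put $\Phi(V)=\int\operatorname{dist}(c,\operatorname{conv}V)^{2m}d\mu(c)$. The CMBE has average regret at most $KH^2(k^{-m}+\Phi(V))$. Every learner that trains on a fixed set $X$ has expected average regret at least $\kappa H\Phi(X)$ on some admissible CMDP.*

For $m=1$ and the Euclidean norm, $\Phi$ is the objective of archetypal analysis (Cutler and Breiman, 1994).

## 4 Context Derivatives and Domain Randomization

We first show that any learner can be replaced by one that only reweights a fixed set of training MDPs.

**Theorem 6 (Derivatives give only polynomial savings).** *Suppose a learner achieves accuracy $\epsilon\le\kappa H$ with $n$ contexts. Then there are a set $X\subset\mathcal C$ with $|X|\le459\,n^3/\delta^2$ and probability measures $(\lambda_c)_{c\in\mathcal C}$ on $X$ with the following property. For every admissible CMDP and every $c\in\mathcal C$, an optimal policy for the averaged model*

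$$\big(\mathbb E_{x\sim\lambda_c}\mathcal T^x,\ \mathbb E_{x\sim\lambda_c}R^x\big)$$

*has regret at most $KH^2\delta$ in context $c$. If the learner uses a fixed training set, then $X$ can be taken to be that set.*

For $m=1$, normalized regret $\eta$ with derivatives therefore implies normalized regret $K\sqrt\eta$ without them. The quadratic gain that Chapman et al. (2025) obtain near one context is the largest possible, for any training set and in any dimension.

The exponent is sharp for fixed $\gamma$. On a Euclidean ball of radius $r$ in $\mathbb R^d$, one context with derivatives gives regret $O(r^{2m})$. For any $d$ fixed contexts, some affine function $g$ with unit gradient vanishes on all of them. Without derivatives, the rewards $\pm a\,g(c)/3$ for $a\in\{-1,1\}$ are then indistinguishable, which forces regret $\Omega(r)$.

The choice of training contexts, in contrast, can matter exponentially.

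**Theorem 7 (Uniform domain randomization always suffers from the curse).** *Let $\mathcal C$ be the unit ball of any norm on $\mathbb R^d$ with $d\ge K$, and let $\mu$ be uniform on $\mathcal C$. Consider any learner whose training contexts are $n\le e^{\kappa d}$ independent draws from $\mu$. There is an admissible CMDP, with one state and $e^{O(d)}$ actions, on which its output $\pi$ satisfies*

$$\mathbb E\int\operatorname{Reg}(\pi,c)\,d\mu(c)\ge\kappa H.$$

The regret here is a constant fraction of the range of returns. On the $\ell_1$ ball with fixed $\gamma$, Theorem 3 gives any fixed smaller regret, in every context, from $d^{O(1)}$ contexts and no derivatives. The proof of Theorem 7 uses the solution of Bourgain's slicing problem by Klartag and Lehec (2025).

## 5 Context Mixing from Episodes

The CMBE uses a model of each training MDP. Mixing returns instead removes this requirement, at the price of one more factor of $H$. In this section $m=1$, so the weights $w_q(c)$ are multinomial probabilities.

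> **Algorithm 1: Context mixing from episodes**
> 1. Given: base contexts $V$, an integer $k$, and a class $\Pi$ of policies that do not take the context as input.
> 2. In each training context $v(q)$, collect episodes and form estimates $\hat J(\pi,v(q))$ for $\pi\in\Pi$.
> 3. In a test context $c$, deploy a maximizer over $\Pi$ of $\sum_qw_q(c)\hat J(\pi,v(q))$.

**Proposition 8 (Mixed returns are accurate).** *Let $r=\operatorname{dist}(c,\operatorname{conv}V)$. Every history-dependent policy $\pi$ that does not take the context as input satisfies*

$$\Big|J(\pi,c)-\sum_qw_q(c)J(\pi,v(q))\Big|\le2H^3\Big(\frac2k+r\Big).$$

If the estimates are uniformly $\xi$-accurate, Algorithm 1 is therefore within $2\xi+4H^3(2/k+r)$ of the best policy in $\Pi$ for context $c$. The proposition also applies when the context is hidden. Integrating it against any prior shows that one distribution on the training contexts approximates the domain randomization objective for all history-dependent policies at once.

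## 6 Conclusion

In a smooth CMDP, few training contexts suffice exactly when the context set is close to a polytope with few vertices. In that case it is enough to train on short averages of the vertices. Context derivatives improve the accuracy polynomially but do not change which context sets are tractable. Uniform domain randomization can be exponentially wasteful.

Our results have several limitations. They count contexts rather than computation, and we report no experiments. The hull number determines $\log n(\epsilon)$ only up to a factor of order $\delta^{-2}$ and a constant change of scale. Theorems 5 and 7 use large action sets, and average regret can be smaller when there are few states and actions. Finally, we measure smoothness of transitions in total variation. For deterministic dynamics, (3) below bounds the next-state error, but a regret bound then requires a stability assumption such as that of Chapman et al. (2025).

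## References

- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- A. Blum, S. Har-Peled, B. Raichel. Sparse approximation via generating point sets. *ACM Trans. Algorithms*, 2019.
- S. Brazitikos, A. Giannopoulos, M. Pafis. Half-space depth of log-concave probability measures. *Probab. Theory Related Fields*, 2024.
- D. Chakraborti, T. Tkocz, B.-H. Vritsiou. A note on volume thresholds for random polytopes. *Geom. Dedicata*, 2021.
- J. Chapman, K. Karhadkar, G. Montúfar. Zero-shot context generalization in reinforcement learning from few training contexts. *NeurIPS*, 2025. arXiv:2507.07348.
- J.-F. Chassagneux, L. Szpruch, A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. *Ann. Appl. Probab.*, 2022.
- X. Chen, J. Hu, C. Jin, L. Li, L. Wang. Understanding domain randomization for sim-to-real transfer. *ICLR*, 2022.
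- J.-H. Cho, H. Zhang, S. Du, R. Dong, C. Wu. Formalizing and estimating task-space complexity for zero-shot generalization. arXiv:2606.20967, 2026.
- A. Cutler, L. Breiman. Archetypal analysis. *Technometrics*, 1994.
- H. Gonska, X.-L. Zhou. Approximation theorems for the iterated Boolean sums of Bernstein operators. *J. Comput. Appl. Math.*, 1994.
- A. Hinrichs, E. Novak, M. Ullrich, H. Woźniakowski. The curse of dimensionality for numerical integration of smooth functions II. *J. Complexity*, 2014.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- R. Kirk, A. Zhang, E. Grefenstette, T. Rocktäschel. A survey of zero-shot generalisation in deep reinforcement learning. *JAIR*, 2023.
- B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
- D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.
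- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- S. Lee, S.-Y. Chung. Improving generalization in meta-RL with imaginary tasks from latent dynamics mixture. *NeurIPS*, 2021.
- D. Malik, Y. Li, P. Ravikumar. When is generalizable reinforcement learning tractable? *NeurIPS*, 2021.
- C. Micchelli. The saturation class and iterates of the Bernstein polynomials. *J. Approx. Theory*, 1973.
- A. Modi, N. Jiang, S. Singh, A. Tewari. Markov decision processes with continuous side information. *ALT*, 2018.
- G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.*, 2006.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- J. Tobin et al. Domain randomization for transferring deep neural networks from simulation to the real world. *IROS*, 2017.

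## A Theory

### A.1 Preliminaries

Let $\mathcal F$ be the set of real functions on $\Omega$ with $\|g\|_{C^{2m}}\le1$. It is convex and symmetric, and its members are $1$-Lipschitz. It contains $\theta/2$ for every linear functional $\theta$ of norm at most one. A linear error bound that holds on $\mathcal F$ also holds for Banach-valued maps of $C^{2m}$ norm at most one, by composing with a norming functional.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[0,\infty)$. By the chain rule there is $K_0=K_0(m)\ge1$ such that

$$\big\|\psi\big((g-t)/\tau\big)\big\|_{C^{2m}}\le K_0\tau^{-2m}\qquad(g\in\mathcal F,\ t\in\mathbb R,\ 0<\tau\le1).\tag{2}$$

We begin with the simulation lemma (Kearns and Singh, 2002).

**Lemma 9.** *Suppose $\|\tilde{\mathcal T}(s,a)-\mathcal T^c(s,a)\|_1\le\xi$ and $|\tilde R(s,a)-R^c(s,a)|\le\xi$ for all $(s,a)$. Then an optimal policy for $(P(\tilde{\mathcal T}),\tilde R)$ has regret at most $4H^2\xi$ in context $c$.*

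*Proof.* The projected transitions are within $2\xi$ of $\mathcal T^c$. Under any policy, the laws of $(s_t,a_t)$ in the two MDPs are therefore within $2t\xi$ in $\ell_1$. Since $|R^c|\le1$, the returns differ by at most $\sum_t\gamma^t(1+2t)\xi\le2H^2\xi$. Apply this to the optimal policies of both MDPs. ∎

The next lemma adapts the hard instance of Azar et al. (2013).

**Lemma 10 (Every bump must be visited).** *There is an admissible CMDP $\mathcal M_0$ with the following property. Let $\epsilon\le H/10$. Let $f:\Omega\to[0,10\eta]$ satisfy $\|f\|_{C^{2m}}\le1/2$ and $f(c^*)=10\eta$ for some $c^*\in\mathcal C$. When run on $\mathcal M_0$, any learner that achieves accuracy $\epsilon$ chooses a context in the closed support of $f$ with probability at least $1/3$.*

*Proof.* For $\sigma\in\{-1,0,1\}$, define $\mathcal M_\sigma$ as follows. In the initial state, action $a\in\{-1,1\}$ leads to a state $s_a$. In $s_a$, whatever the agent does, it earns reward one and stays with probability $\gamma+\sigma af(c)$. Otherwise it moves to an absorbing state. All other rewards are zero. These CMDPs are admissible because $f\le1-\gamma\le\gamma$ and $\|f\|_{C^{2m}}\le1/2$. The CMDP $\mathcal M_0$ does not depend on $f$.

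The return of action $a$ is $\gamma/(1-\gamma^2-\sigma a\gamma f(c))$. For $\sigma=\pm1$, the two returns at $c^*$ differ by at least

$$\frac{2\gamma^2f(c^*)}{(1-\gamma^2)^2}\ge\frac29H^2f(c^*)>2\epsilon,$$

and the better action is $a=\sigma$. The regrets of any policy at $c^*$ in $\mathcal M_1$ and $\mathcal M_{-1}$ sum to this difference. Hence no policy is $(\mathcal C,\epsilon)$-optimal for both.

Run the learner on all three CMDPs with the same random seed. If the run on $\mathcal M_0$ avoids the support of $f$, then the three runs coincide, and the learner fails on $\mathcal M_1$ or on $\mathcal M_{-1}$. This has probability at most $2/3$. ∎

**Lemma 11 (Duality).** *Let $\Lambda$ be a compact convex set of probability measures on a finite subset of $\mathcal C$. Suppose that for each $g\in\mathcal F$, some $\lambda\in\Lambda$ satisfies $\int g\,d\lambda\ge\max_{\mathcal C}g-t$. Then for each $c\in\mathcal C$, some $\lambda_c\in\Lambda$ satisfies $|g(c)-\int g\,d\lambda_c|\le t$ for all $g\in\mathcal F$.*

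*Proof.* The expression $g(c)-\int g\,d\lambda$ is continuous and affine in each of $g$ and $\lambda$. By the minimax theorem (Sion, 1958),

$$\min_{\lambda\in\Lambda}\sup_{g\in\mathcal F}\Big(g(c)-\int g\,d\lambda\Big)=\sup_{g\in\mathcal F}\min_{\lambda\in\Lambda}\Big(g(c)-\int g\,d\lambda\Big)\le t.$$

Symmetry of $\mathcal F$ gives the absolute value. ∎

### A.2 CMBE approximation error

Call the vectors $e_a-e_b\in\mathbb R^N$ *edges*. The difference of two points $x,y\in\Delta_N$ is a convex combination of edges, since $x-y=\sum_{a,b}x_ay_b(e_a-e_b)$. For $\varphi$ defined near $\Delta_N$, let $|\varphi|_r$ be the supremum of $|D^j\varphi(q)[u_1,\dots,u_j]|$ over $0\le j\le r$, points $q\in\Delta_N$ and edges $u_i$. The Bernstein operator is

$$B\varphi(q)=\sum_{i_1,\dots,i_k}q_{i_1}\cdots q_{i_k}\,\varphi\Big(\frac{e_{i_1}+\dots+e_{i_k}}k\Big).$$

We need a bound on $I-B$ that does not depend on $N$.

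**Lemma 12.** *For every integer $r\ge0$, we have $|(I-B)\varphi|_r\le\dfrac{(r+1)^2}{2k}|\varphi|_{r+2}$.*

*Proof.* Let $M=|\varphi|_{r+2}$. Fix $j\le r$, a point $q\in\Delta_N$ and edges $u_l=e_{a_l}-e_{b_l}$. Put $\zeta=D^j\varphi[u_1,\dots,u_j]$, so that $|\zeta|_2\le M$. If $j>k$, then $D^jB\varphi=0$ and the required bound follows from $|\zeta|\le M$. Assume $j\le k$.

Let $Z_1,Z_2,\dots$ be independent with $\Pr(Z_i=e_a)=q_a$. For $t\in[0,1]^j$, let $z_t=\sum_l(e_{b_l}+t_lu_l)$, which is a sum of $j$ points of $\Delta_N$. The polynomial $B\varphi$ is the diagonal of a symmetric $k$-linear form. Differentiating it and writing the resulting finite differences as integrals gives

$$D^jB\varphi(q)[u_1,\dots,u_j]=\frac{k(k-1)\cdots(k-j+1)}{k^j}\int_{[0,1]^j}\mathbb E\,\zeta\Big(\frac{z_t+Z_1+\dots+Z_{k-j}}k\Big)dt.$$

We compare this with $\zeta(q)$ in three steps.

First, the prefactor lies in $[1-j^2/(2k),1]$. Replacing it by one costs at most $Mj^2/(2k)$.

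Second, put $W_i=(z_t+Z_1+\dots+Z_i+(k-j-i)q)/k\in\Delta_N$. The increment $W_i-W_{i-1}=(Z_i-q)/k$ has conditional mean zero and is $1/k$ times a convex combination of edges. Taylor's theorem gives $|\mathbb E\zeta(W_i)-\mathbb E\zeta(W_{i-1})|\le M/(2k^2)$. Replacing $W_{k-j}$ by $W_0$ therefore costs at most $M/(2k)$.

Third, $W_0-q=(z_t-jq)/k$ is $j/k$ times a convex combination of edges. Hence $|\zeta(W_0)-\zeta(q)|\le Mj/k$.

The three errors sum to $M(j+1)^2/(2k)$. ∎

*Proof of Theorem 3.* Regret never exceeds $2H$, so we may assume $r=\|h\|<1$. Let $g\in\mathcal F$ and $\varphi(q)=g(v(q)+h)$. Then $\varphi(p)=g(c)$. Since $\|v_a-v_b\|\le2$, we have $|\varphi|_{2m}\le4^m$. Applying Lemma 12 a total of $m$ times gives $|(I-B)^m\varphi|_0\le Kk^{-m}$.

We have $B^j\varphi(p)=\mathbb E\varphi(q^{(j)})$, so the binomial theorem gives

$$(I-B)^m\varphi(p)=g(c)-\sum_qw_q(c)\,g(v(q)+h).$$

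The Taylor polynomial in (1) differs from $g(v(q)+h)$ by at most $r^{2m}$, and $\sum_q|w_q(c)|\le2^m$. Therefore

$$|g(c)-g_{\rm CM}(c)|\le K(k^{-m}+r^{2m}).\tag{3}$$

For the derivative-free version, use $|g(v(q)+h)-g(v(q))|\le r$ instead. These bounds extend to Banach-valued $g$. Apply them to $\mathcal T^c(s,a)$ and $R^c(s,a)$, and use Lemma 9. ∎

*Proof of Proposition 8.* The expected reward at time $t$ is multilinear in $t$ transition kernels and one reward function. Its $j$th derivative in unit directions is a sum of $(t+1)^j$ terms. For $j\le2$, each term is at most one in absolute value, as one sees by summing over the trajectory from its last step backwards. Hence

$$\|J(\pi,\cdot)\|_{C^2}\le\sum_t\gamma^t(t+1)^2\le2H^3.$$

For $m=1$ and $r<1$, the preceding proof bounds the derivative-free error by $(2/k+r)\|g\|_{C^2}$. For $r\ge1$, the claim follows from $|J|\le H$. ∎

### A.3 Removing derivatives, adaptivity and randomization

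The usual $\epsilon$-net theorem turns a measure that charges every cap into a finite set that meets every cap, but it loses a factor of the dimension. The next lemma avoids that loss.

**Lemma 13.** *Let $w\ge1$ and $0<\tau\le1/2$. Let $\nu$ be a finitely supported probability measure on $\mathcal C$ such that*

$$\nu\{g\ge\max\nolimits_{\mathcal C}g-\tau\}\ge1/w\qquad\text{for all }g\in\mathcal F.$$

*Then some $X\subset\mathcal C$ with $|X|\le17w^3/\tau^2$ satisfies $\max_Xg\ge\max_{\mathcal C}g-4\tau$ for all $g\in\mathcal F$.*

*Proof.* Let $\Lambda$ consist of the probability measures with density at most $w$ with respect to $\nu$. Conditioning $\nu$ on the displayed set verifies the hypothesis of Lemma 11 with $t=\tau$. Thus each $y\in\mathcal C$ has a probability density $\rho_y\le w$ such that

$$|g(y)-\langle g,\rho_y\rangle|\le\tau\qquad\text{for all }g\in\mathcal F.\tag{4}$$

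Here inner products and norms are those of $L^2(\nu)$, and $\|\rho_y\|^2\le w$.

For $g\in\mathcal F$, put

$$u_g=g-\max\nolimits_{\mathcal C}g+3\tau,\qquad G_g(y)=\max\{0,\langle u_g,\rho_y\rangle\}.$$

Then $\|u_g\|\le2$. By (4), $G_g(y)\ge\tau$ whenever $g(y)\ge\max_{\mathcal C}g-\tau$. Hence $\int G_g\,d\nu\ge\tau/w$.

Draw $y_1,\dots,y_M$ independently from $\nu$, and let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality for the $1$-Lipschitz map $\max\{0,\cdot\}$ (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{g\in\mathcal F}\Big(\int G_g\,d\nu-\frac1M\sum_iG_g(y_i)\Big)\le2\,\mathbb E\sup_{\|u\|\le2}\Big\langle u,\frac1M\sum_i\sigma_i\rho_{y_i}\Big\rangle\le4\sqrt{\frac wM}.$$

For $M=\lfloor16w^3/\tau^2\rfloor+1$, the right side is less than $\tau/w$. So there is one sample such that, for every $g\in\mathcal F$, some $G_g(y_i)$ is positive. For that index, $\langle g,\rho_{y_i}\rangle>\max_{\mathcal C}g-3\tau$. By (4), $g(y_i)>\max_{\mathcal C}g-4\tau$. ∎

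*Proof of Theorem 6.* Put $\tau=(20K_0)^{1/(2m)}\delta$. If $\kappa$ is small, then $\epsilon\le H/10$ and $\tau\le1/2$. For $g\in\mathcal F$, define

$$f=10\eta\,\psi\big((g-\max\nolimits_{\mathcal C}g)/\tau\big).$$

By (2), $f$ satisfies the hypotheses of Lemma 10. Its support lies in $\{g\ge\max_{\mathcal C}g-\tau/2\}$.

Run the learner on $\mathcal M_0$, and let $\nu_0$ be the law of a uniformly chosen one of its $n$ contexts. Lemma 10 and a union bound give

$$\nu_0\{g\ge\max\nolimits_{\mathcal C}g-\tau/2\}\ge\frac1{3n}\qquad\text{for all }g\in\mathcal F.$$

Move each point to its nearest point in a finite $(\tau/2)$-net of $\mathcal C$. Since each $g$ is $1$-Lipschitz, the resulting measure satisfies the hypothesis of Lemma 13 with $w=3n$. As $\tau\ge\delta$, we obtain a set $X$ with

$$|X|\le459\,n^3/\delta^2,\qquad\max\nolimits_Xg\ge\max\nolimits_{\mathcal C}g-4\tau\quad\text{for all }g\in\mathcal F.\tag{5}$$

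If the learner uses a fixed training set, Lemma 10 shows that this set meets the support of every such $f$. It therefore satisfies (5) itself.

Apply Lemma 11 to the set of all probability measures on $X$. The resulting averaged transitions and rewards are within $4\tau$ of $\mathcal T^c$ and $R^c$. By Lemma 9, the regret is at most $16H^2\tau\le KH^2\delta$. ∎

### A.4 Proof of Theorem 1

For the upper bound, choose $V$ attaining $N_{\rm hull}(\kappa\delta)$, and let $k$ be a sufficiently large constant multiple of $\delta^{-2}$, rounded up. Theorem 3 bounds the regret by $H^2\delta^{2m}=\epsilon$ in every context, using at most $|V|^k$ training contexts. For the derivative-free version, choose $V$ attaining $N_{\rm hull}(\kappa\eta)$.

For the lower bound, take $n=n(\epsilon)$ and apply (5) to $g=\theta/2$ with $\|\theta\|\le1$. By the Hahn–Banach theorem, every $c\in\mathcal C$ satisfies

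$$\operatorname{dist}(c,\operatorname{conv}X)=\sup_{\|\theta\|\le1}\big(\theta(c)-\max\nolimits_X\theta\big)\le8\tau.$$

Hence $N_{\rm hull}(8\tau)\le459\,n(\epsilon)^3/\delta^2$, where $8\tau\le K\delta$. ∎

### A.5 Sharp rate for the $\ell_1$ norm

*Proof of Theorem 4.* For the upper bound, let $V$ be the set of at most $2d$ vertices of $\mathcal C$. Then $h=0$, so no derivatives are used. By Theorem 3 it suffices to take $k=\lceil K/\delta^2\rceil$. The number of contexts is at most $\binom{2d+k-1}{k}\le(e(1+2d/k))^k$, which gives the claim because $d\delta^2\ge1$.

For the lower bound, let $k=\lfloor\kappa_1/\delta^2\rfloor$, where $\kappa_1\le1/8$ is chosen below. Choosing $\kappa$ small after $\kappa_1$ ensures $k\ge8$.

Take a maximal family of $k$-subsets of $\{1,\dots,d\}$ whose pairwise intersections have size at most $k/2$. A random $k$-subset meets a given one in more than $k/2$ points with probability at most $2^k(k/d)^{k/2}$. By maximality, the family has size

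$$M\ge\big(d/(4k)\big)^{k/2}\ge(2d\delta^2)^{k/2}\ge16.$$

For each member $S$, let $u_S\in\mathcal C$ be the uniform distribution on $S$, and put

$$f_S(c)=10\eta\,\psi\big(-\tfrac52k\|c-u_S\|_2^2\big).$$

The support of $f_S$ lies within Euclidean distance $(5k)^{-1/2}$ of $u_S$. The points $u_S$ are at least $k^{-1/2}$ apart, so the supports are disjoint.

In the Euclidean norm, the $j$th derivative of $f_S$ is at most $K\eta k^{j/2}$ for $j\le2m$, independently of $d$. The same bound holds in $\ell_1$ because $\|\cdot\|_2\le\|\cdot\|_1$. Thus $\|f_S\|_{C^{2m}}\le K\kappa_1^m\le1/2$ for small $\kappa_1$.

By Lemma 10, a learner that achieves accuracy $\epsilon$ visits each of the $M$ disjoint supports with probability at least $1/3$ on $\mathcal M_0$. Hence $n(\epsilon)\ge M/3\ge\sqrt M$. ∎

### A.6 Arbitrary test distributions

*Proof of Theorem 5.* The upper bound follows by integrating Theorem 3. For the lower bound, assume $\Phi(X)>0$ and put $r(z)=\operatorname{dist}(z,\operatorname{conv}X)\le2$ for $z\in\mathcal C$. If $r(z)=0$, let $f_z=0$. Otherwise choose a unit functional $\theta_z$ with $\theta_z(z)-\max_X\theta_z=r(z)$, and let

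$$f_z(c)=K_0^{-1}\big(r(z)/2\big)^{2m}\,\psi\Big(\frac{\theta_z(c)-\theta_z(z)}{r(z)}\Big).$$

By (2), $f_z\in\mathcal F$. It vanishes near $X$, and $f_z(z)=K_0^{-1}(r(z)/2)^{2m}$. Since $r$ and all $f_z$ are $1$-Lipschitz, a sufficiently fine finite net $Z\subset\mathcal C$ satisfies

$$\int\max_{z\in Z}f_z\,d\mu\ge\frac{\Phi(X)}{2\cdot4^mK_0}.$$

Consider the CMDP with one state, actions $(z,a)\in Z\times\{-1,1\}$ and rewards $a\sigma_zf_z(c)$, where the $\sigma_z$ are independent random signs. The observations on $X$ do not depend on the signs, so the learner's expected return is zero. The optimal return is $H\max_zf_z(c)$. Some choice of signs therefore gives the claimed regret. ∎

### A.7 Lower bound for uniform domain randomization

Let $Z_q$ be the convex body whose support function is $\theta\mapsto\|\theta\|_{L^q(\mu)}$. We use the following published result.

**Fact (Paouris, 2006; Klartag and Lehec, 2025).** *There is an absolute constant $K_*\ge1$ such that, for every symmetric convex body $\mathcal C\subset\mathbb R^d$ with uniform probability measure $\mu$ and every $2\le q\le d$,*

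$$\operatorname{vol}(Z_q)\le\big(K_*\sqrt{q/d}\big)^d\operatorname{vol}(\mathcal C).$$

Paouris proves this with $K_*$ proportional to the isotropic constant of $\mathcal C$. Klartag and Lehec prove that the isotropic constant is universally bounded.

*Proof of Theorem 7.* Put $q=d/(16K_*)^2$ and $\beta=q/(8d)$, so that $\beta$ is an absolute constant. Take $d$ large enough that $b=e^{q/4}\ge5$. By the Fact, $\mu(8Z_q)\le1/2$. Call the contexts in $\mathcal C\setminus8Z_q$ *exposed*.

**Step 1: Every exposed context lies deep in a cap of small measure.** We first show that $\|\theta\|_{L^q(\mu)}\ge\beta$ for every unit functional $\theta$. Choose $x\in\mathcal C$ with $\theta(x)=1$, and let $t=q/(2d)$. The set $tx+(1-t)\mathcal C\subset\mathcal C$ has measure $(1-t)^d\ge e^{-q}$. By symmetry, $\theta\ge t$ on half of it. Thus $\|\theta\|_{L^q(\mu)}\ge t/(e\sqrt2)\ge\beta$.

Let $\Theta$ be a $(\beta/2)$-net of the dual unit sphere with $|\Theta|\le(1+4/\beta)^d$. Put $\alpha=(\beta/2)^{2m}/K_0$, and for $\theta\in\Theta$ define

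$$f_\theta(c)=\alpha\,\psi\Big(\frac{\theta(c)-3\|\theta\|_{L^q(\mu)}-\beta}{\beta}\Big).$$

By (2), $f_\theta\in\mathcal F$. By Markov's inequality, its support has measure at most $3^{-q}\le b^{-4}$.

If $c$ is exposed, some unit functional $\theta'$ satisfies $\theta'(c)>8\|\theta'\|_{L^q(\mu)}$. A point $\theta\in\Theta$ within $\beta/2$ of $\theta'$ then satisfies

$$\theta(c)-3\|\theta\|_{L^q(\mu)}\ge5\|\theta'\|_{L^q(\mu)}-2\beta\ge\beta.$$

Hence $f_\theta(c)=\alpha$.

**Step 2: A random CMDP.** Take one state, and $\lceil b^2\rceil$ actions for each $\theta\in\Theta$. Write $f_a=f_\theta$ for each action $a$ attached to $\theta$. Let $L=\lceil\log_b|\mathcal A|\rceil$. Since $\log|\mathcal A|=O(d)$ and $\log b=\Omega(d)$, the number $L$ is bounded by an absolute constant.

Draw $\ell$ uniformly from $\{1,\dots,L\}$. Given $\ell$, declare each action *active* independently with probability $b^{-\ell}$. An active action has reward $f_a(c)$, and an inactive action has reward zero. Call an action *seen* if some training context lies in the support of $f_a$. The learner's observations do not depend on which unseen actions are active.

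**Step 3: The regret at an exposed context.** Fix an exposed $c$ and a level $u\in(0,\alpha)$. Let $A_u=\{a:f_a(c)>u\}$. By Step 1, $|A_u|\ge b^2$. Condition on the event $\ell=\lfloor\log_b|A_u|\rfloor-1$, which has probability $1/L$. On this event, $b\le b^{-\ell}|A_u|<b^2$. We bound the conditional probabilities of three events.

- No action in $A_u$ is active. This has probability at most $e^{-b}$.
- Some action in $A_u$ is both active and seen. For $n\le b$, this has probability at most $b^2\cdot nb^{-4}\le1/b$.
- The action drawn from the learner's policy at $c$ is active and unseen. Given the training contexts, the observations and the learner's randomness, each unseen action is still active with probability $b^{-\ell}$. So this event has probability at most $1/b$.

With conditional probability at least $1-e^{-b}-2/b\ge1/2$, none of these events occurs. In that case the best reward at $c$ exceeds $u$, while the reward of the learner's action is at most $u$.

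Integrating over $u\in(0,\alpha)$, the expected one-step regret at $c$ is at least $\alpha/(2L)$. The regret in discounted return is $H$ times the one-step regret, and the exposed contexts have measure at least $1/2$. The expected average regret over the random CMDP is therefore at least $\alpha H/(4L)$, and some fixed CMDP attains this bound. Since $b=e^{\Omega(d)}$, the theorem follows. ∎
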